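# A Short Proof of Exponential Convergence for Sampled Robust Unit Commitment

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributionally robust unit commitment problem with known mean can be written as a semi-infinite program and solved by sampling its constraints. A theorem of Gourtani, Xu, Pozo and Nguyen states that, under uniform sampling, the probability of a fixed error in the optimal value decays exponentially with the sample size. We give a short, self-contained proof. After the multipliers are rescaled into the unit ball, the theorem follows from one finite subcover and one union bound. As in the original model, the optimal value is finite, the first-stage set is compact, and the prescribed mean is that of a distribution whose support is the uncertainty set. The recourse cost need only be lower semicontinuous, and the samples may be drawn independently from any distribution with that support.

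**Key words:** Unit commitment; distributionally robust optimization; semi-infinite programming; random discretization; exponential convergence

## 1 Introduction

Generating units must be committed before wind output is observed, and often its distribution is only partly known. Gourtani, Xu, Pozo and Nguyen [3] protect the schedule against all distributions on a given set with a given mean. Their dual formulation has one constraint for each scenario, and they solve it by keeping $N$ random constraints. Their main theorem [3, Theorem 3.1] states that, under uniform sampling, the exact value $\vartheta$ and the sampled value $\vartheta_N$ satisfy

$$
\operatorname{Prob}(|\vartheta_N-\vartheta|\ge\epsilon)\le C(\epsilon)e^{-\beta(\epsilon)N} \tag{1.1}
$$

for every $\epsilon>0$ and all large $N$, with positive constants $C(\epsilon)$ and $\beta(\epsilon)$.

There are several routes to estimates of this kind. Table 1 lists those closest to this paper.

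**Table 1: Approaches to the error of random discretization**

| Reference | Problem | Main tools |
|---|---|---|
| [3], building on [1] | Semi-infinite program on a compact set | Tail condition, CVaR approximation, uniform large deviations [12], stability of feasible sets |
| [6] | Convex programs on compact sets, and finite unions of them | Scenario feasibility theorem, tail bounds, Slater perturbation bound |
| [4, 5] | Moment ambiguity sets | Covering radius of the sample, Hoffman bound for measures, Wasserstein distance |
| [2] | Nonconvex minimax problems | Tail probabilities, covering numbers of function classes |
| This paper | Dual moment problem with free multipliers | Rescaling, finite subcover, union bound |

We compare the approaches in two respects.

- *What is approximated.* The proof in [3] approximates the worst constraint violation uniformly, then the feasible set, and finally the optimal value. Xu, Liu and Sun [15] study discretization for matrix moment constraints. Liu, Pichler and Xu [4] and Liu, Yuan and Zhang [5] approximate the whole ambiguity set. Closest to our viewpoint are Assif, Chatterjee and Banavar [2, Proposition 2.6]. Under lower semicontinuity and full support, they show that the chance of exceeding a level below the optimum is bounded away from zero over a compact decision set.

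  Here we show directly that the sample rules out every decision that is too cheap. No function or set has to be approximated.

- *Unbounded multipliers.* The general lemma [3, Lemma 3.1] assumes a compact decision set, but the multipliers in its application are unrestricted. This needs attention, since sampling can be inconsistent on noncompact sets [2]. Known remedies include coercivity or level compactness, as in the consistency results of Ramponi [8] and Pérez-Aros [7], and a separate bound on the discretized multipliers, as in Shekhar and Agrawal [13].

  Here we add the multipliers at infinity to the decision set and rule them out together with the finite ones.

The ingredients are classical. Finite subcovers are used in this way in Wald's consistency proof [14], and compactness arguments are standard in the discretization of semi-infinite programs; see Shapiro [11]. Adding directions at infinity is the compactification of Rockafellar and Wets [9, Chapter 3]. The contribution lies in combining them, which gives the following.

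- We prove (1.1) for all $N\ge1$, with no hypothesis beyond those of [3]. The argument uses no duality theorem, concentration inequality, Lipschitz estimate or multiplier bound.
- The same proof covers every sampling distribution whose support is the uncertainty set. This extends (1.1) to the nonuniform densities left for future work in [3].
- We also recover [3, Lemma 3.1] without its Lipschitz, density and tail conditions.

Section 2 describes the model, and Section 3 contains the proof. Section 4 examines a small example, and Section 5 concludes.

## 2 The unit commitment problem

### 2.1 Two-stage model

Let $\boldsymbol\xi$ be the random net load over $T$ periods. Following [3], we write $\Xi\subset\mathbb R^T$ for its support and $\mu$ for its mean.

The first-stage decision $x$ consists of binary commitments, dispatch levels and scheduled reserves, and costs $c^\top x$. Its continuous components are bounded by the capacities and are subject to weak linear inequalities [3, (2.1)–(2.5)]. The first-stage feasible set $\mathcal X$ is therefore compact.

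The second-stage decision $y$ consists of deployed reserves, load shedding and wind spillage. The balance, reserve, security and ramp constraints [3, (2.6)–(2.12)] are linear in $y$ with constant coefficients. Hence the recourse cost has the form

$$
g(x,\xi)=\inf\{h^\top y: Ay\ge b(x,\xi)\}, \tag{2.1}
$$

where $A$ and $h$ are fixed, $b$ is continuous, and $\inf\emptyset=+\infty$.

### 2.2 Distributionally robust model

The semi-infinite program called (SIP-UC) in [3] is

$$
\begin{aligned}
\vartheta=\inf_{x\in\mathcal X,\ \alpha_0\in\mathbb R,\ \alpha\in\mathbb R^T}\quad & c^\top x+\alpha_0+\alpha^\top\mu\\
\text{s.t.}\quad & g(x,\xi)\le\alpha_0+\alpha^\top\xi\quad\text{for all }\xi\in\Xi.
\end{aligned} \tag{2.2}
$$

We take $\vartheta$ to be finite, as the expression $|\vartheta_N-\vartheta|$ presupposes. Only the following standard property of $g$ will be needed.

**Proposition 2.1** *The function (2.1) is lower semicontinuous. If $\vartheta$ is finite, it never takes the value $-\infty$.*

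**Proof:** We use two textbook facts [10]. A projection of a polyhedron is a polyhedron, and a feasible linear program either attains its infimum or has an improving ray. Thus, for real $w$, we have $g(x,\xi)\le w$ exactly when $b(x,\xi)$ lies in the closed set

$$
\{b': Ay\ge b'\text{ and }h^\top y\le w\text{ for some }y\}.
$$

This proves lower semicontinuity. If $g=-\infty$ somewhere, there is a $d$ with $Ad\ge0$ and $h^\top d<0$. Then $g$ takes only the values $\pm\infty$, so $\vartheta=\pm\infty$. $\square$

## 3 Sample approximation and its convergence

Let $\xi^1,\dots,\xi^N$ be independent samples from a distribution $Q$ with support $\Xi$. Thus $Q(\Xi)=1$, and $Q(V)>0$ for every nonempty relatively open $V\subset\Xi$. The distribution $Q$ need not be that of $\boldsymbol\xi$, and its mean need not be $\mu$.

The sampled problem [3, (3.8)] is

$$
\begin{aligned}
\vartheta_N=\inf_{x\in\mathcal X,\ \alpha_0\in\mathbb R,\ \alpha\in\mathbb R^T}\quad & c^\top x+\alpha_0+\alpha^\top\mu\\
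\text{s.t.}\quad & g(x,\xi^s)\le\alpha_0+\alpha^\top\xi^s,\quad s=1,\dots,N.
\end{aligned} \tag{3.1}
$$

It is a relaxation of (2.2), so $\vartheta_N\le\vartheta$.¹

**Lemma 3.1 (covering lemma)** *Let $K$ be a compact metric space and let $F:K\times\Xi\to(-\infty,+\infty]$ be lower semicontinuous. Suppose that for each $z\in K$ there is a $\xi\in\Xi$ with $F(z,\xi)>0$. Then there are $C,\beta>0$ such that, for all $N\ge1$,*

$$
\operatorname{Prob}\big(\text{some }z\in K\text{ satisfies }F(z,\xi^s)\le0\text{ for all }s\le N\big)\le Ce^{-\beta N}.
$$

**Proof:** We may assume $K\ne\emptyset$. The set $\{F>0\}$ is open. So for each $z\in K$ it contains a product $U\times V$ of open sets with $z\in U$ and $V\neq\emptyset$. Choose finitely many such products $U_j\times V_j$, $j=1,\dots,m$, whose first factors cover $K$, and put $\beta=\min_jQ(V_j)>0$.

If the sample meets every $V_j$, then every $z\in K$ has $F(z,\xi^s)>0$ for some $s$. The probability that the sample misses some $V_j$ is at most $m(1-\beta)^N\le me^{-\beta N}$. $\square$

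We can now prove the main result.

**Theorem 3.2** *Let $\Xi$ and $\mu$ be the support and mean of a random vector $\boldsymbol\xi$, and let the sampling distribution $Q$ have support $\Xi$. Suppose that $\mathcal X$ is compact, $g:\mathcal X\times\Xi\to(-\infty,+\infty]$ is lower semicontinuous, and $\vartheta$ is finite. Then for every $\epsilon>0$ there are $C(\epsilon),\beta(\epsilon)>0$ such that*

$$
\operatorname{Prob}(|\vartheta_N-\vartheta|\ge\epsilon)\le C(\epsilon)e^{-\beta(\epsilon)N}\quad\text{for all }N\ge1.
$$

**Proof:** Put $\tau=\vartheta-\epsilon/2$ and $G(x,\xi)=c^\top x+g(x,\xi)-\tau$.

*Step 1: rescaling.* Suppose $|\vartheta_N-\vartheta|\ge\epsilon$. Then $\vartheta_N<\tau$, so (3.1) has a feasible point with $\alpha_0\le\tau-c^\top x-\alpha^\top\mu$. At every sample point $\xi$, it satisfies

$$
G(x,\xi)\le\alpha^\top(\xi-\mu). \tag{3.2}
$$

Projecting $\alpha$ orthogonally onto $L=\operatorname{span}(\Xi-\mu)$ does not change (3.2), so we may take $\alpha\in L$. Divide by $1+\|\alpha\|$ and set $a=\alpha/(1+\|\alpha\|)$. Then (3.2) becomes

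$$
F(x,a,\xi):=(1-\|a\|)\,G(x,\xi)-a^\top(\xi-\mu)\le0. \tag{3.3}
$$

It therefore suffices to apply the covering lemma to $F$ on the compact set

$$
K=\mathcal X\times\{a\in L:\|a\|\le1\}.
$$

With the convention $0\cdot\infty=0$, the function $F$ is lower semicontinuous on $K\times\Xi$. This is clear where $\|a\|<1$. Where $\|a\|=1$, it holds because the lower semicontinuous function $G$ is locally bounded below.

*Step 2: each $(x,a)\in K$ violates (3.3) for some $\xi\in\Xi$.* Suppose instead that (3.3) holds on all of $\Xi$.

If $\|a\|<1$, then (3.2) holds on $\Xi$ with $\alpha=a/(1-\|a\|)$. Taking $\alpha_0=\tau-c^\top x-\alpha^\top\mu$ gives a feasible point of (2.2) with value $\tau<\vartheta$, a contradiction.

If $\|a\|=1$, then $a^\top(\xi-\mu)\ge0$ on $\Xi$. The random variable $a^\top(\boldsymbol\xi-\mu)$ is then nonnegative with mean zero, so it vanishes almost surely. Hence the support $\Xi$ lies in the hyperplane $a^\top(\xi-\mu)=0$. This makes $a$ orthogonal to $L$, which is impossible for a unit vector in $L$. $\square$

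By Proposition 2.1, Theorem 3.2 applies to the unit commitment model. Taking $Q$ uniform gives [3, Theorem 3.1]. This holds whether the uniform distribution is that of $\boldsymbol\xi$ itself or is used only for sampling, as in [3, footnote 4].

For a compact decision set, no rescaling is needed. The next statement contains [3, Lemma 3.1].

**Corollary 3.3** *Let $X\subset\mathbb R^n$ be compact, let $\psi:X\to\mathbb R$ and $f:X\times\Xi\to\mathbb R$ be lower semicontinuous, and let $Q$ have support $\Xi$. Suppose that*

$$
v=\inf\{\psi(x):x\in X,\ f(x,\xi)\le0\text{ for all }\xi\in\Xi\}
$$

*is finite. Let $v_N$ be the value when only the constraints at $\xi^1,\dots,\xi^N$ are kept. Then for every $\epsilon>0$ there are $C,\beta>0$ with $\operatorname{Prob}(|v_N-v|\ge\epsilon)\le Ce^{-\beta N}$ for all $N\ge1$.*

**Proof:** Every point of the compact set $K=\{x\in X:\psi(x)\le v-\epsilon/2\}$ violates some constraint. Since $v_N\le v$, the event $|v_N-v|\ge\epsilon$ requires a point of $K$ to satisfy all the sampled constraints. Apply the covering lemma with $F=f$. $\square$

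---

¹ The value $\vartheta_N$ may be $-\infty$. It is a Borel function of the sample. Indeed, the tuples $(x,\alpha_0,\alpha,\xi^1,\dots,\xi^N)$ that are feasible in (3.1) with objective at most $t-1/k$ form a closed Euclidean set. Its projection to the sample coordinates is $\sigma$-compact, and $\{\vartheta_N<t\}$ is the union of these projections over $k\ge1$.

## 4 An illustrative case

Let $\mathcal X=\{0\}$, let $Q$ be uniform on $\Xi=[0,1]$, and let $g(0,\xi)=\max(\xi-\tfrac12,0)$. This is the cost of shedding load above a fixed output of $\tfrac12$ when spillage is free. If all samples lie strictly on one side of $\mu$, an affine function can dominate $g$ on the sample and be arbitrarily negative at $\mu$. In that case $\vartheta_N=-\infty$.

**The exponential order cannot be improved.** For $\mu=\tfrac12$, Theorem 3.2 applies and $\vartheta=\tfrac14$. All samples lie on one side of $\mu$ with probability $2^{1-N}$, so

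$$
\operatorname{Prob}(|\vartheta_N-\vartheta|\ge\epsilon)\ge2^{1-N}\quad\text{for every }\epsilon>0.
$$

This example also bears on two steps of the original proof. First, confining the multipliers to a compact set would change the sampled value with positive probability for every $N$. Second, [3] verifies its tail condition by asserting that $g(x,\boldsymbol\xi)$ is uniformly distributed when $\boldsymbol\xi$ is, whereas here it has an atom at zero. The proof in Section 3 needs neither step.

**The relation between $\mu$ and $\Xi$ cannot be dropped.** Take $\mu=0$, which is not the mean of any distribution with support $[0,1]$. Then $\vartheta=0$, but $\vartheta_N=-\infty$ almost surely for every $N$. The definitions of $\mu$ and $\Xi$ in [3] exclude this case.

## 5 Conclusion

Under the hypotheses of Theorem 3.2, each tolerance has finitely many open sets of scenarios such that any sample meeting all of them gives the optimal value within that tolerance. The chance of missing one of these sets is exponentially small, and this is all that the convergence theorem requires.

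As in [3], the constants are not explicit. For estimates in terms of the mesh of the sample, the Hoffman-type bounds of [4, 5] give more information under their regularity assumptions.
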